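\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{microtype}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\intern}{\mathsf{int}}

\begin{document}

\begin{frontmatter}

\title{On Complementation and Tree-Width of Multi-Stack Visibly Pushdown Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Visibly pushdown automata with several stacks are not closed under
complement. Closure is regained under several restrictions on the order of
the stack operations, for instance a bound on the number of phases. We show
that tree-width is the reason. On every set of finite words of bounded
tree-width, automata with visibly operated stacks and queues are as
expressive as monadic second-order logic, and hence effectively closed under
complement. Conversely, if a restriction is preserved by erasing a matching
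push and pop, then closure under complement forces bounded tree-width. For an
arbitrary restriction, determinizability forces bounded tree-width.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A visibly pushdown automaton (VPA) is a pushdown automaton whose input letters
dictate the stack operations. Alur and Madhusudan \cite{AM04} proved that VPAs
can be determinized and complemented and that they capture monadic
second-order logic (MSO). They can also serve as programs of Propositional
Dynamic Logic (PDL) without loss of decidability \cite{LLS07}. For
multi-stack visibly pushdown automata (MVPAs) the picture changes. With two
stacks, emptiness is undecidable and closure under complement
fails~\cite{Bol08}.

The usual remedy is to restrict the admissible sequences of operations.
La~Torre, Madhusudan, and Parlato \cite{LMP07} bounded the number of phases
and recovered decidable emptiness, complementation, and the equivalence with
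MSO. These properties prompted the question whether PDL over such automata is
decidable. G\"oller and Nowotka \cite{GN07} showed that it is not: overlapping
programs with two phases each can describe a grid. Their result leads back to
the premise of the question. Which restrictions have these closure properties,
and how are the closure properties related to decidability?

Decidability has a uniform explanation. Madhusudan and Parlato \cite{MP11}
regard a word as a graph in which each push is joined to its pop. They show
that emptiness is decidable under every MSO-definable restriction of bounded
tree-width; see also \cite{CGN12,AGKR20}. Complementation has been established
for particular restrictions: bounded phases \cite{LMP07}, bounded scope
\cite{LNP14a}, and existentially bounded channels of communicating machines
\cite{GKM06}. The most general result for stacks that we are aware of is due
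to La~Torre, Napoli, and Parlato \cite{LNP14b}. It requires that one specific
spanning tree, in which every pop is a child of its push, can be traversed in
the order of the word with boundedly many visits to each node. This fails
already for the words $\push_1^j\push_2^j(\pop_1\pop_2)^j$, which have bounded
tree-width.

We prove that bounded tree-width is enough. On finite words of tree-width at
most $t$, every MSO sentence is effectively equivalent to an automaton, for
any number of stacks and queues. We also prove the converse for
\emph{hereditary} restrictions, those preserved when a push and its pop are
turned into internal operations. Thus a hereditary restriction gives closure
under complement if and only if it has bounded tree-width. If it is also
MSO-definable, then closure under complement alone implies decidable
emptiness. Finally, determinizability implies bounded tree-width for every
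restriction, hereditary or not. We leave open whether heredity is needed in
the case of complementation.

The difficulty is that an automaton must check a guessed tree decomposition
with a constant amount of information per position. Tree decompositions are
definable in MSO \cite{BP16}, but the definition uses connectivity, which
cannot be checked in this way even on unions of cycles \cite{Fag75}. We use
that stacks and queues come with a basis of the cycle space along whose
members an automaton can send information. The graph is then cut along tracks,
an idea taken from Dunwoody's work on groups \cite{Dun85}. Reinhardt
\cite{Rei98} used planarity for a related purpose. The converse combines the
interval merging of Guillemot and Marx \cite{GM14} with the counting of
permutations known from picture languages \cite{KM01}.

Section~\ref{S Automata} recalls the automata and defines restrictions.
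Section~\ref{S Networks} introduces the networks over which our induction
runs. The translation of MSO is given in Section~\ref{S Upper}, and the
converse results in Section~\ref{S Lower}.

\section{Multi-Stack Visibly Pushdown Automata and Restrictions}
\label{S Automata}
We write $[n]=\{1,\ldots,n\}$. Fix $n$ \emph{stores}, each of them a stack or a
queue, and let $\Omega=\{\push_i,\pop_i\mid i\in[n]\}\cup\{\intern\}$. A
\emph{schedule} is a finite word over $\Omega$. The operation $\push_i$ adds an
entry to store $i$. The operation $\pop_i$ removes the newest entry of a stack
or the oldest entry of a queue, and has no effect on an empty store. If
position $y$ removes the entry added at position $x$, then $(x,y)$ is an
\emph{arc} of that store.

The multigraph $G(w)$ has the positions of $w$ as vertices. It has a
\emph{spine edge} between any two consecutive positions and one edge for each
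arc, so its degree is at most $3$. Input alphabets have the form
$\Sigma=\Omega\times\Delta$ with $\Delta$ finite. The schedule of a word over
$\Sigma$ is its first component, and the \emph{tree-width} of the word is that
of the graph of its schedule.

\begin{defn}
An \emph{automaton} over $\Sigma$ is a tuple $M=(Q,Q_I,\Gamma,\delta,Q_F)$ with
finite sets $Q$ of states and $\Gamma\ni\bot$ of symbols,
$Q_I,Q_F\subseteq Q$, and $\delta\subseteq Q\times\Sigma\times\Gamma\times Q$.
A \emph{run} on $\sigma_1\cdots\sigma_N$ is a sequence of transitions
$(q_{x-1},\sigma_x,\gamma_x,q_x)$, $x\in[N]$, such that (i) $q_0\in Q_I$,
(ii) $\gamma_x\neq\bot$ at every push, (iii) $\gamma_x=\gamma_y$ for every arc
$(x,y)$, and (iv) $\gamma_x=\bot$ at all other positions. It is
\emph{accepting} if $q_N\in Q_F$.
\end{defn}
If all stores are stacks, these are the MVPAs of \cite{LMP07}. An automaton is
\emph{deterministic} if $|Q_I|=1$ and a transition is determined by its source
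state, its letter, and, in the case of a pop, its symbol. MSO formulas may
refer to the letters, to the successor relation, and to the arcs. Acceptance
by a given automaton is MSO-definable.

\begin{defn}
A \emph{restriction} is a set $C\subseteq\Omega^*$. Two languages \emph{agree
on $C$} if they contain the same words with schedule in $C$. We call $C$
\begin{itemize}
\item \emph{complementable} if for every $\Delta$ and every automaton over
$\Omega\times\Delta$, the complement of its language agrees on $C$ with the
language of an automaton,
\item \emph{determinizable} if the language of every automaton agrees on $C$
with that of a deterministic one, and
\item \emph{hereditary} if it is closed under \emph{erasing} an arc, that is,
replacing the operations at both of its ends by $\intern$.
\end{itemize}
\end{defn}
Erasing an arc does not change the other arcs. For example, the schedules with
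at most $k$ phases, where a phase pops from at most one stack, form a
hereditary restriction.

\section{Monadic Second-Order Logic over Networks}\label{S Networks}
A \emph{cycle} of a multigraph is a set of edges in which all degrees are even.
The cycles form a vector space over $\mathbb{F}_2$. A closed walk yields the
cycle of those edges that it traverses an odd number of times.

A \emph{complex} is a finite connected multigraph with at least one edge,
together with a set of vertices called \emph{roots} and a family of
\emph{faces}. A face is a directed closed walk with a designated start. A
complex is \emph{filled} if its faces span its cycle space.

\begin{defn}
Fix $\kappa\in\N$ and a finite set $\Theta$ of \emph{types}, each with a finite
nonempty set of \emph{ports}. A \emph{network} over $\Theta$ is a complex with
the following data.
\begin{itemize}
\item Each vertex $v$ has a type and a \emph{multiplicity} $\mu(v)\geq1$. Each
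edge end at $v$ is assigned a port of this type, and each port is assigned to
exactly $\mu(v)$ ends.
\item Each edge has $\kappa$ numbered \emph{lanes}. Distinct traversals of an
edge by faces occupy distinct lanes.
\item The type of $v$ tells whether $v$ is a root. For each port and lane, it
tells whether the lane is unused, carries a face to $v$, or carries a face
away from $v$. It also tells whether that face ends or starts there, and
otherwise by which port and lane it continues.
\end{itemize}
A network is \emph{plain} if all multiplicities are $1$.
\end{defn}
On plain networks, MSO may refer to the types and to the edges with their
ports. Higher multiplicities will arise from incorrect guesses.

A \emph{verifier} consists of a finite set of labels and a symmetric relation
on triples (type, port, label). It \emph{accepts} a network if the vertices can
be labeled so that the two ends of each edge are related. We describe
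verifiers by means of three techniques.
\begin{itemize}
\item A verifier can guess bounded data on each edge, by storing a copy at both
ends. In particular it can make a value known to all vertices.
\item It can run a finite automaton along every face, by guessing a state on
each lane.
\item It can guess a flow with values in $\{-1,0,1\}$ and check that the
outflows at the ports of $v$ add up to a prescribed value $d(v)$. Then
$\sum_v\mu(v)d(v)=0$.
\end{itemize}
If a network is not plain, edges sharing a port must carry the same data. This
may prevent acceptance, but whatever an accepting labeling checks is true.

\begin{prop}\label{P Words}
There are $\kappa$ and $\Theta$ such that, for every $w\in\Sigma^*$ of length
at least~$2$, the graph $G(w)$ can be made a plain filled network over $\Theta$
with exactly one root, whose types include the letters. For every verifier one
can construct an automaton that accepts such a word if and only if the
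verifier accepts its network.
\end{prop}
\begin{pf}
The root is the first position. There is one face for each arc $(x,y)$, and it
starts at $x$. For a stack arc, the face runs along the spine from $x$ to $y$,
using the maximal arcs of the same stack strictly inside $(x,y)$ as shortcuts,
and returns by $(x,y)$. Let $(x_1,y_1),(x_2,y_2),\ldots$ be the arcs of a queue
in order. The first face follows $(x_1,y_1)$ and returns along the spine. For
$j>1$ the face visits $x_j,y_j,y_{j-1},x_{j-1},x_j$, alternately by an arc and
along the spine.

Every edge is traversed at most twice per store. As the spine is a spanning
tree, a cycle is determined by its arcs. The incidence matrix of faces and arcs
is triangular with unit diagonal. So the faces span the cycle space.

Apart from the letters, the types depend only on which positions are ends of
arcs, which edges lie below an arc of a given stack, and where the first and
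last arcs of each queue start and end. An automaton guesses and checks this
information. To confirm that all entries claimed to be popped are popped, it
flags the last such entry of a queue. For a stack it keeps a bit telling
whether such an entry is pending, which it saves at pushes and restores at
pops. It then guesses the labels of the verifier and compares them along spine
edges by its state and along arcs by its symbols.
\qed\end{pf}

Call a verifier \emph{sound for $\varphi$} on a network $Y$ if its acceptance
of $Y$ implies both of the following.
\begin{itemize}
\item[(S1)] $Y$ has a root.
\item[(S2)] If $Y$ has exactly one root, and this root has multiplicity $1$,
then $Y$ is plain and satisfies $\varphi$.
\end{itemize}

\begin{prop}\label{P Small}
For all $\Theta$, $b$, and $\varphi$ one can construct a verifier that is sound
for $\varphi$ on all networks and accepts every plain model of $\varphi$ with
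exactly one root and at most $b$ edges.
\end{prop}
\begin{pf}
The verifier guesses a connected graph $F$ with types and ports that is plain,
has one root and at most $b$ edges, and satisfies $\varphi$. It labels the
vertices of $Y$ with vertices of $F$, preserving types, edges, and ports. Let
$\nu(u)$ be the sum of the multiplicities of the vertices labeled $u$. Counting
the edges of $Y$ over an edge $uu'$ of $F$ gives $\nu(u)=\nu(u')$. So $\nu$ is
a positive constant, which proves (S1). Under the hypothesis of (S2) this
constant is $1$, and the labeling is an isomorphism.
\qed\end{pf}

We use the composition theorem for MSO in the following form. The
\emph{$r$-theory} of a structure with a distinguished vertex is its MSO theory
up to quantifier rank $r$. It is given by one of a finite, computable list of
Hintikka formulas.

\begin{thm}[\cite{She75,Mak04}]\label{T Composition}
For every $r$-theory $\vartheta$ one can compute an MSO sentence
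$\psi_\vartheta$ with the following property. Let $K'$ arise from a structure
$K$ by joining some vertices $v$, each by a single edge, to the distinguished
vertices of disjoint structures $K_v$. Then $K'$ has $r$-theory $\vartheta$ if
and only if $K$, with each such $v$ labeled by the $r$-theory of $K_v$,
satisfies $\psi_\vartheta$.
\end{thm}

\section{Complementation for Bounded Tree-Width}\label{S Upper}
A face is a \emph{root face} if it visits a root, and \emph{ordinary}
otherwise. Let the vertices of a complex be mapped to the nodes of a tree $T$.
The \emph{route} of an edge is the path in $T$ between the images of its ends.
We call the map a \emph{$(b,p)$-layout} if
\begin{itemize}
\item each node of $T$ lies on the routes of at most $b$ edges, and
\item for each edge $f$ of $T$, the ordinary faces together make at most $p$
traversals of edges whose route contains $f$.
\end{itemize}
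We argue by induction on $p$. A complex will be cut into a tree of regions,
whose roots are placed so that fewer faces remain ordinary.

A \emph{cutting} of a complex $Y$ places finitely many \emph{points} on the
edges and names the two sides of each point $+$ and $-$. On each ordinary face
it pairs up all passages through points. The pairing must be well nested along
the face, and one passage of each pair must go from $+$ to $-$ and the other
from $-$ to $+$. The pairs are called \emph{chords}. A \emph{track} is a
connected component of the graph whose vertices are the points and whose edges
are the chords.

We obtain a multigraph $Y^*$ as follows. Cut the edges into \emph{segments} at
the points. For each track $\tau$, attach the $+$ sides of all its points to a
new vertex $\tau^+$ and the $-$ sides to a new vertex $\tau^-$, and add a
\emph{track edge} $\tau^+\tau^-$. The components of $Y^*$ without the track
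edges are the \emph{regions}. The \emph{quotient} is the multigraph with the
regions as vertices and the tracks as edges.

The chords divide each ordinary face into \emph{pieces}, an outermost one and
one inside each chord. By the condition on directions, each piece is a closed
walk within one region. The piece inside a chord of $\tau$ starts at $\tau^+$
or $\tau^-$. We take the pieces as the faces of the regions. The root faces of
$Y$ become closed walks of $Y^*$, which may use track edges. They are not faces
of any region.

\begin{prop}\label{P Span}
Let $Y$ be filled and have at most $q$ root faces. For every cutting, the
pieces and the root faces span the cycle space of $Y^*$. Hence the cycle space
of the quotient has dimension at most $q$, and at most $q$ regions are not
filled.
\end{prop}
\begin{pf}
Subdivide $Y$ at the points and add the chords as edges, so that each piece is
closed up by chords. An ordinary face is the sum of its pieces. A chord
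together with the part of the face that it spans is the sum of the pieces
inside it. Hence pieces and root faces span the cycle space of this graph.
Contracting each track to a vertex maps the cycle space onto that of the
contracted graph. The same graph arises from $Y^*$ by contracting the track
edges. As these form a matching, this contraction is an isomorphism on cycle
spaces. This proves the first claim.

The dimension of the cycle space of $Y^*$ is that of the quotient plus the sum
of those of the regions. Each piece lies in one region, and the pieces span a
subspace of codimension at most $q$. The second claim follows.
\qed\end{pf}

Some tracks will be \emph{named}. The roots of the regions are defined to be
the roots of $Y$ and the vertices $\tau^-$ of the unnamed tracks.

\begin{prop}\label{P Cutting}
Let $Y$ be a filled complex with exactly one root, at most $q$ root faces, and
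a $(b,p)$-layout. Let $h=3q(2b+1)+2$. There is a cutting with at most $q$ named
tracks such that
\begin{itemize}
\item[(i)] each track has at most $b$ points, each edge has at most $h$ points,
and chords are nested to depth at most $h$,
\item[(ii)] the unnamed tracks form a spanning tree of the quotient, and each
region has exactly one root, and
\item[(iii)] each region has at most $b$ edges, or else $p>0$ and the region is
filled and has a $(b,p-1)$-layout.
\end{itemize}
\end{prop}
\begin{pf}
\emph{The finest cutting.} On each edge put, in order, one point for each tree
edge of its route. Name the sides according to a fixed orientation of $T$. On
an edge that lies on no ordinary face, keep at most one point. An ordinary face
projects to a closed walk in $T$. Pair each crossing of a tree edge that leads
away from the start of this walk with the next crossing of the same tree edge.
This is a cutting.

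All points of a track lie over one tree edge, so there are at most $b$ of them.
Assign a segment that ends at a vertex of $Y$ to the node of that vertex, and a
segment between two points to the node between their tree edges. All segments
of a region are assigned to the same node, so there are at most $b$ of them.
Call these regions \emph{atoms}, and let $R$ be the quotient. By
Proposition~\ref{P Span} we can name at most $q$ tracks so that the others form
a spanning tree $R_0$ of $R$. Root $R_0$ at the atom that contains the root of
$Y$. By exchanging $+$ and $-$ on entire tracks, we may assume that $\tau^-$ is
the lower end of every unnamed track~$\tau$.

Let $\Sel$ be a set of tracks that contains the named ones. Keeping only the
points and chords of $\Sel$ gives a cutting. The two ends of a discarded chord
lie on a common piece of this cutting, because chords do not cross. So its
regions correspond to the components of $R_0-\Sel$, and (ii) holds. A region,
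including its faces, depends only on the corresponding subtree of $R_0$. It
remains to choose~$\Sel$.

\emph{Making the regions filled.} Call a subtree of $R_0$ \emph{bad} if its
region is not filled. Disjoint subtrees are regions of a common cutting. So by
Proposition~\ref{P Span}, at most $q$ bad subtrees are pairwise disjoint.
Repeatedly take a bad subtree whose top atom is lowest among those avoiding the
atoms chosen so far, and choose this top atom. The subtrees taken are disjoint.
Hence we obtain at most $q$ atoms that meet all bad subtrees.

Let $\Sel_0$ consist of the named tracks and of all tracks incident with these
atoms. Then $|\Sel_0|\leq q(2b+1)$. For every $\Sel\supseteq\Sel_0$, each region
is an atom or is filled.

\emph{Lowering $p$.} Start with $\Sel=\Sel_0$ and treat each region $K$ as
follows. Call a track inside $K$ \emph{covered} if it is crossed by a piece that
visits the root of $K$. In one \emph{step}, add to $\Sel$ all uncovered tracks
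that have no uncovered track above them in $K$. The top part of $K$ is now
final. The parts below the new tracks are treated recursively.

The pieces that visit the root of $K$ are not cut in this step. So every track
inside a final region is crossed by a root face of that region. Map each vertex
of a final region to its atom. An edge of the region passes through distinct
tracks, hence along a path of $R_0$, and each atom lies on at most $b$ such
paths. Each track is crossed at most $p$ times by pieces, and at least once by
a root face of the region. So if the region is not an atom, then $p>0$ and we
have a $(b,p-1)$-layout. This proves (iii).

\emph{The bounds in (i).} Let $F$ be a piece for $\Sel_0$, and consider the
first step that cuts it. Each resulting piece borders on a new chord. So it
lies in the final top part, or it lies below a new track $\tau$ and visits the
root $\tau^-$. In both cases it is never cut again. Therefore all tracks of
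$\Sel\setminus\Sel_0$ crossed by $F$ leave one subtree of $R_0$, and a path in
$R_0$ contains at most two of them.

Consider the chords of the finest cutting that enclose a given place on a face,
from the outermost to the innermost. They lie over the successive edges of a
path in $T$, and their tracks form a walk in $R$ without repeated edges. At
most $|\Sel_0|$ of them belong to $\Sel_0$. Each stretch of the remaining ones
lies on a single piece for $\Sel_0$ and follows a path in $R_0$, so it contains
at most two chords of $\Sel$. The depth is thus at most $3|\Sel_0|+2\leq h$.
The same argument applies to the successive points on an edge that lies on an
ordinary face. All other edges have at most one point.
\qed\end{pf}

\begin{lem}\label{L Verifier}
For all $\Theta$, $b$, $p$, and $\varphi$ one can construct a verifier $V$ that
is sound for $\varphi$ on all filled networks and accepts every plain filled
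model of $\varphi$ that has exactly one root and a $(b,p)$-layout.
\end{lem}
\begin{pf}
We use induction on $p$, for all $\Theta$ and $\varphi$ at once. Let $q$ be
$\kappa$ times the largest number of ports of a type, and let $h$ be as in
Proposition~\ref{P Cutting}. The verifier has five parts.

\emph{(1) Root faces.} The \emph{index} of a root face is the port and lane by
which it first leaves a root. Using automata along the faces, $V$ writes on each
lane whether its face is ordinary and, if not, its index. For a set $I$ of
indices, let $z_I$ be the sum of the root faces with index in $I$.

\emph{(2) A cutting.} On each edge, $V$ guesses at most $h$ points with their
sides. Each point carries a \emph{pattern} and one vertex of that pattern. A
pattern describes a track with at most $b$ points. It is a connected multigraph
whose vertices record the data of (1) and the direction of passage on each
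lane. Its edges pair up all ordinary passages in opposite directions, and
declare one passage of each pair opening and the other closing.

The verifier checks that each point fits its pattern vertex. Along each
ordinary face it checks that the opening and closing passages are well nested
with depth at most $h$. It also checks that matching passages carry the same
pattern and are the two ends of one of its edges. As the depth is bounded, a
finite automaton can do this.

The result is a cutting. A track $\tau$ need not be isomorphic to its pattern.
However, the chords of $\tau$ over a pattern edge form a bijection between the
points of $\tau$ over its two ends. So all pattern vertices occur equally often
in $\tau$, say $\mu(\tau)$ times. Take the pattern vertices as the ports of
$\tau^+$ and $\tau^-$, and $\mu(\tau)$ as their multiplicity. The pattern
determines how the pieces start, end, and continue at these vertices. Thus the
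regions are networks over a finite set of types, in which the vertices of $Y$
keep their multiplicities and record their old types. Moreover, $V$ can run any
verifier on the regions. It stores the labels of $\tau^+$ and $\tau^-$ at all
points of $\tau$ and compares them along the chords.

\emph{(3) Names.} The verifier guesses a set of names $J\subseteq[q]$ and gives
some tracks a name from $J$. For each $j\in J$ it checks a flow on the
subdivided edges of $Y$. The outflow is $1$ at the roots of $Y$, it is $-1$ at
the points that lie over the first pattern vertex of a track named $j$, and it
is $0$ elsewhere. If $Y$ has no root, then no track is named. If $Y$ has a
single root of multiplicity $1$, then each $j\in J$ names exactly one track
$\tau$, and $\mu(\tau)=1$.

\emph{(4) Cycles.} Each region is declared \emph{small} or, if $p>0$, possibly
\emph{large}. The \emph{$I$-parity} of a track is the parity of the number of
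passages with index in $I$ in its pattern. If it is even, then the track edge
is not in $z_I$. If it is odd and $\mu(\tau)=1$, then the track edge is in
$z_I$. For each $I$, the verifier checks one of the following.
\begin{itemize}
\item[(a)] For some guessed $j\in J$, the tracks named $j$ have odd $I$-parity.
\item[(b)] All tracks have even $I$-parity, and on the large regions $z_I$
equals the sum of a guessed set of pieces.
\end{itemize}
A set of pieces is given by one bit per lane that is constant along each piece.

\emph{(5) The formula.} Let $Y^\circ$ be $Y^*$ without the named track edges.
When all multiplicities are $1$, the network $Y$ is MSO-interpretable in
$Y^\circ$. Indeed, an edge of $Y$ that arrives at a port of $\tau^\pm$
continues from the same port of $\tau^\mp$, and the two ends of a named track
are identified by its name. So $\varphi$ translates into a sentence $\varphi'$
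about $Y^\circ$, of some quantifier rank $r$.

The verifier labels each unnamed track $\tau$ with an $r$-theory, which is
meant to be that of the part of $Y^\circ$ at and below $\tau^-$. Names and
theories are included in the types of $\tau^\pm$. By
Theorem~\ref{T Composition}, there is a sentence $\psi$ about regions that says
the following. The theory composed from the region and the labels of its
vertices $\tau^+$ equals the label of its root or, if this root is a root of
$Y$, contains $\varphi'$. On small regions, $V$ runs the verifier for $\psi$
from Proposition~\ref{P Small}. On large regions, it runs the verifier for
$\psi$ and $p-1$ given by induction.

\emph{Acceptance.} Let $Y$ be a model as in the statement. Take the cutting of
Proposition~\ref{P Cutting} with the true patterns and theories, and declare
the regions with at most $b$ edges small. Send the flows of (3) along simple
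paths. If $z_I$ contains a named track edge, then (a) holds. Otherwise $z_I$ is
a cycle of $Y^\circ$, in which all track edges are bridges. So it is a sum of
cycles of regions, and (b) holds because the large regions are filled. The
verifiers of (5) accept by (ii) and (iii).

\emph{Condition (S1).} Suppose that $V$ accepts a filled network without a
root. By Proposition~\ref{P Span}, applied with no root faces, the quotient is
a tree and all regions are filled. Each region has a root by (S1) for the
verifiers of (5). But all these roots have the form $\tau^-$, and there are
fewer tracks than regions. This is a contradiction.

\emph{Condition (S2).} Suppose that $V$ accepts a filled network $Y$ with a
single root of multiplicity $1$. Then distinct root faces have distinct
indices, so every sum of root faces is some $z_I$.

Let $z$ be a cycle of $Y^\circ$. By Proposition~\ref{P Span}, it is the sum of
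some $z_I$ and of pieces. Pieces contain no track edges, so $z_I$ contains no
named track edge. This excludes (a), and hence (b) holds. Consequently $z$
contains no track edge at all, and on each large region it is a sum of pieces.
It follows that the unnamed tracks form a forest in the quotient and that the
large regions are filled. So the verifiers of (5) are sound on their regions.

By (S1), each region has a root. The number of these roots is the number of
unnamed tracks plus one, which in a forest is at most the number of regions.
Hence each region has exactly one root, and the forest is a spanning tree.
Root it at the region that contains the root of $Y$. As each other region
contains exactly one $\tau^-$ of an unnamed track, induction from the top shows
that $\tau^-$ is always the lower end.

We now apply (S2) to the regions from the top down. The root of the top region
has multiplicity $1$, so this region is plain and satisfies $\psi$. If a region
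is plain and contains $\tau^+$, then $\mu(\tau)=1$. For unnamed $\tau$, the
root $\tau^-$ of the next region therefore has multiplicity $1$. So all regions
are plain and satisfy $\psi$, and in particular $Y$ is plain. By induction from
the bottom up, all guessed theories are correct. Thus $Y^\circ$ satisfies
$\varphi'$, and $Y$ satisfies $\varphi$.
\qed\end{pf}

\begin{thm}\label{T Upper}
For every $t\in\N$ and every MSO sentence $\varphi$, one can construct an
automaton that accepts only models of $\varphi$ and accepts all models of
$\varphi$ of tree-width at most $t$.
\end{thm}
\begin{pf}
Take a tree decomposition of $G(w)$ of width at most $t$, and map each position
to a node whose bag contains it. Each bag on the route of an edge contains an
end of that edge. So this is a $(b,\kappa b)$-layout with $b=3(t+1)$. Now apply
Lemma~\ref{L Verifier} and Proposition~\ref{P Words}, and treat the words of
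length less than $2$ separately.
\qed\end{pf}

The proof also applies to communicating machines with a fixed set of processes,
FIFO channels, local stacks, and a global acceptance condition, as in
\cite{BG19}. Concatenate the process lines to one spine. This raises the
tree-width by at most the number of processes. The faces of
Proposition~\ref{P Words} do not depend on whether the arcs of a queue point
forward or backward. The data on the added spine edges are guessed by both
processes and compared by the acceptance condition. So the equivalence with MSO
in \cite{GKM06} extends from existentially bounded channels to bounded
tree-width.

\section{Necessity of Bounded Tree-Width}\label{S Lower}
A single automaton serves for both converse results. Give each edge of $G(w)$
three numbered \emph{wires}. A position has a left, a right, and an arc edge at
most, hence nine possible wire ends. Let $\Delta_0$ be the set of partitions of
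these nine ends into blocks, some of which are marked. A word over
$\Omega\times\Delta_0$ defines a graph whose vertices are the blocks of all
positions and whose edges are the wires. Call the word \emph{shorted} if two
distinct marked blocks are connected.

The shorted words are accepted by an automaton $M_0$. It guesses two marked
blocks and a set of wires, and checks that exactly these two blocks have odd
degree in the set.

Suppose that connected subgraphs of $G(w)$ are given, with each edge in at most
three of them. We \emph{wire} them by giving each subgraph its own wire on each
of its edges and its own block at each of its positions. We \emph{join} two
subgraphs by uniting their blocks at a common position.

We need two facts on tree-width. A set $X$ of vertices is \emph{well-linked} if
any two subsets of $X$ of equal size $s$ are connected by $s$ disjoint paths.

\begin{thm}[\cite{DJGT99,RS86}]\label{T Width}
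For each $g$, every graph of sufficiently large tree-width has a well-linked
set of size $g$. It also has $g$ disjoint connected subgraphs, called rows, and
$g$ disjoint connected subgraphs, called columns, such that every row meets
every column.
\end{thm}

For a partition $P$ of the positions of $G=G(w)$ into intervals, let $G/P$ be
the simple graph on the parts in which two parts are adjacent if an edge joins
them. Let $d=16n+8$.

\begin{prop}\label{P Refine}
Every interval partition $P'$ has a refinement $P$ into intervals such that
$|P|\leq2|P'|$ and $G/P$ has degree at most $d$.
\end{prop}
\begin{pf}
Number the parts of any interval partition $P$ from left to right. The edges of
$G/P$ that come from one stack form an outerplanar graph. Among the edges that
come from one queue, no two have the same sum of ends, since they would be
strictly nested. Each store thus contributes at most $2|P|$ edges, and the
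degrees in $G/P$ add up to at most $(4n+2)|P|$.

The partition into singletons has degree at most $d$. Take a refinement $P$ of
$P'$ with degree at most $d$ and with as few parts as possible. Suppose that
$|P|>2|P'|$. Then there are more than $|P|/4$ disjoint pairs of consecutive
parts, each pair within a part of $P'$. One pair has degree sum at most $d$.
Merging it does not raise any other degree, which contradicts the choice
of~$P$.
\qed\end{pf}

\begin{prop}\label{P Narrow}
Let $m\geq1$. In every schedule of sufficiently large tree-width, one can erase
arcs so that the resulting graph has
\begin{itemize}
\item a partition $(A,B)$ of the positions with at most $3m$ crossing edges,
\item $m$ edge-disjoint paths, and
\item $m$ disjoint connected subsets of $A$ and $m$ disjoint connected subsets
of $B$, each of which meets each of the paths.
\end{itemize}
\end{prop}
\begin{pf}
Let $L=4m+2$. Let $R$ be large enough for the application of Ramsey's theorem
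below; it depends only on $m$ and $n$. Let $X$ be a large well-linked set.

\emph{Partitions.} We define sets $Z_0\subseteq\cdots\subseteq Z_R$ and
successively finer interval partitions $P_0,\ldots,P_R$. Let $Z_0$ be empty and
let $P_0$ have one part. The set $Z_{i+1}$ consists of
\begin{itemize}
\item the first and the last position of each part of $P_i$,
\item a median of $X\cap I$ for each part $I$ of $P_i$ that meets $X$, and
\item for each store and each two distinct parts of $P_i$, the ends of the
first and the last arc of that store between them, if there is such an arc.
\end{itemize}
To obtain $P_{i+1}$, apply Proposition~\ref{P Refine} to the partition into the
singletons of $Z_{i+1}$ and the intervals between them. Then
$|Z_R|,|P_R|\leq\beta$ for a number $\beta$ that depends only on $R$ and $n$.

Call a part of $P_i$ \emph{live} if it avoids $Z_i$. A live part of $P_{i+1}$
lies in the interior of a live part of $P_i$. If $X$ is large enough, some live
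part $I_R$ of $P_R$ contains at least $\beta+2m+1$ elements of $X$. Let $I_i$
be the part of $P_i$ that contains $I_R$. Because of the medians, each
$I_i\setminus I_{i+1}$ contains at least $\beta+2m+1$ elements of $X$ as well.

\emph{Rails.} Let $U_i$ be the ball of radius $m$ around $I_i$ in the subgraph
of $G/P_i$ induced by the live parts. It has at most $d^{m+1}$ members, which
we number from left to right. For $i<j$, inclusion maps $U_j$ into $U_i$, and
so defines a map $e$ on the numbers. If $e(u)=u$, then the $u$-th member of
$U_i$ minus the $u$-th member of $U_j$ consists of a left and a right interval,
both nonempty. Color the pair $(i,j)$ by the sizes of $U_i$ and $U_j$, the
numbers of $I_i$ and $I_j$, the map $e$, and the information which of these
left and right intervals are joined by an arc.

The number of colors depends only on $m$ and $n$. By Ramsey's theorem there are
$i_0<\cdots<i_{L+1}$ all of whose pairs have the same color. Then $e\circ e=e$.
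Let $H$ be the image of $e$, which is its set of fixed points. It contains the
number of $I_{i_j}$. For $u\in H$, let $J_j^u$ be the $u$-th member of
$U_{i_j}$, and let $N_j=\bigcup_{u\in H}J_j^u$.

The two intervals of $J_0^u\setminus J_L^u$ are the \emph{rails} of $u$. For
$j\in[L]$, \emph{level} $j$ is the set $N_{j-1}\setminus N_j$. It meets each
rail in a nonempty interval. Call two rails adjacent if an arc joins them. By
the choice of the colors, adjacent rails are joined by an arc within every
level. So the part of any level that lies in a connected set of rails is
connected.

Each $J^u_{L+1}$ is connected to $I_{i_{L+1}}$ within $U_{i_{L+1}}$. Applying
$e$, we see that for every $j\leq L$ the parts $J_j^u$, $u\in H$, form a
connected subgraph of $G/P_{i_j}$. Suppose that $J_L^u$ and $J_L^v$ are
adjacent. They lie in the interiors of $J_0^u$ and $J_0^v$, so they are joined
by an arc. The arcs of its store between $J_0^u$ and $J_0^v$ are ordered in the
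same way or in opposite ways at their two ends. The first and the last of them
have their ends in $Z_{i_0+1}$, hence outside $J_L^u$ and $J_L^v$. So one of
them meets the left rail of $u$ and the other meets the right rail. Thus both
rails of $u$ are adjacent to rails of $v$. It follows that each component of
the graph of rails contains a rail of every $u\in H$. In particular, there are
at most two components.

\emph{Case 1: some component has at least $m$ rails.} Choose a connected set of
$m$ rails. Erase all arcs except those that lie within a single level of these
rails. Let $A$ consist of levels $1,\ldots,2m+1$ of these rails, and let $B$ be
its complement. The crossing edges are at most $2m$ spine edges. The chosen
rails are the paths, and their levels provide the connected sets.

\emph{Case 2: every component has fewer than $m$ rails.} Then $|H|<m$, so for
$j\in[L]$ each $J_j^u$ has distance less than $m$ from $I_{i_j}$. All its live
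neighbors therefore belong to $U_{i_j}$ and are contained in $N_{j-1}$. Assign
level $0$ to the positions outside $N_0$ and level $L+1$ to those in $N_L$.
Then every edge that avoids $Z_R$ changes the level by at most one.

The set $I_{i_0}\setminus I_{i_1}$ lies in level $1$, and $I_R$ lies in level
$L+1$. As $X$ is well-linked, these sets are connected by $2m+1$ disjoint paths
that avoid $Z_R$. Each contains a subpath from level $2$ to level $L-1$ that
stays within levels $2,\ldots,L-1$. A spine edge within these levels stays in
one rail, so each subpath stays in one component. Choose a component that
contains $m+1$ subpaths. Let $D_j$ be its part of level $j$, and let
$D=D_2\cup\cdots\cup D_{L-1}$. Erase all arcs except those that lie in $D$ and
change the level by at most one.

Now erase the arcs between $D_{2m+1}$ and $D_{2m+2}$ one at a time. Consider
the maximum number of edge-disjoint paths in $D$ from $D_2$ to $D_{L-1}$.
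Initially it exceeds $m$, and each erasure lowers it by at most one. In the end
it would be at most the number of rails, which is less than $m$. Stop when it
equals $m$. These $m$ paths meet all the sets $D_2,\ldots,D_{L-1}$. By Menger's
theorem, there is a set $A$ with $D_2\subseteq A\subseteq D\setminus D_{L-1}$
that is joined to $D\setminus A$ by $m$ edges. Let $B$ be the complement of
$A$. At most $2m$ edges leave $D$, so there are at most $3m$ crossing edges.

The $m+1$ subpaths have initial parts that run from $D_2$ to their first visit
of $D_{2m+1}$. These have survived all erasures. One of them contains no
crossing edge, and so lies in $A$. Hence each of the $2m$ connected sets
$D_2,\ldots,D_{2m+1}$ meets $A$. At most $m$ of them contain a crossing edge,
so at least $m$ lie in $A$. Symmetrically, at least $m$ of the sets
$D_{2m+2},\ldots,D_{L-1}$ lie in $B$.
\qed\end{pf}

A run puts a \emph{value} on each edge, namely a state on each spine edge and a
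symbol on each arc.

\begin{lem}\label{L Complement}
If $C$ is hereditary and has unbounded tree-width, then no automaton agrees on
$C$ with the complement of $M_0$.
\end{lem}
\begin{pf}
Suppose that there is such an automaton, with $c$ states and symbols in total.
Choose $\ell\geq2$ with $\ell!>c^{6\ell}$. As $C$ is hereditary,
Proposition~\ref{P Narrow} with $m=2\ell$ yields a schedule in $C$ with a
partition $(A,B)$, paths $W_1,\ldots,W_{2\ell}$, and connected sets
$A_1,\ldots,A_\ell\subseteq A$ and $B_1,\ldots,B_\ell\subseteq B$. Wire the
paths and the sets, and put one mark on each of $W_1,\ldots,W_\ell$.

For permutations $\pi,\pi'$ of $[\ell]$, obtain the word $w(\pi,\pi')$ by
joining $A_i$ with $W_i$ and $W_{\ell+\pi(i)}$, and $B_i$ with $W_i$ and
$W_{\ell+\pi'(i)}$, for all $i\in[\ell]$. Its letters in $A$ depend only on
$\pi$, and those in $B$ only on $\pi'$. It is shorted if and only if
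$\pi\neq\pi'$.

So each $w(\pi,\pi)$ has an accepting run. Two of these runs, for some
$\pi\neq\pi'$, have the same values on the at most $6\ell$ crossing edges. The
first run on $A$ and the second run on $B$ together form an accepting run on
the shorted word $w(\pi,\pi')$, a contradiction.
\qed\end{pf}

\begin{lem}\label{L Deterministic}
If $C$ has unbounded tree-width, then no deterministic automaton agrees on $C$
with $M_0$.
\end{lem}
\begin{pf}
Suppose that there is one. After adding a rejecting sink, it has a run on every
word. Let it have $c$ states and symbols in total, and choose $\ell$ with
$\ell!>c^{2\ell+3}$. By Theorem~\ref{T Width}, some schedule in $C$ has
$3\ell+4$ rows and columns. Let $X$ contain one vertex of each row.

For a suffix $I$ of the positions, let $f(I)$ be the maximum number of
edge-disjoint paths from $I$ to distinct vertices of $X$. Adding a position to
$I$ raises $f$ by at most $4$, so we can choose $I$ with
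$2\ell\leq f(I)\leq2\ell+3$. By the max-flow min-cut theorem, there is a set
$B\supseteq I$ such that $|B\cap X|$ and the number of edges leaving $B$ add up
to $f(I)$. Thus at most $f(I)$ rows meet $B$, and some row avoids $B$. Every
column meets this row. So all but at most $f(I)$ columns avoid $B$, and we pick
$\ell$ such columns.

Take $2\ell$ of the paths, and let $W_i$ be the union of the $i$-th path with
the row of its last vertex. Wire the subgraphs $W_i$ and the chosen columns.
For a permutation $\pi$ of $[\ell]$, join the $i$-th column with $W_i$ and
$W_{\ell+\pi(i)}$. This affects only letters outside $B$. A \emph{query} marks
two of the $W_i$ at the first positions of their paths. This affects only
letters in $I$.

The earlier end of an edge leaving $B$ precedes $I$. By determinism, the value
on such an edge depends on $\pi$ but not on the query. So some $\pi\neq\pi'$
give the same values on all these edges. For any query, induction on the
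positions shows that the two runs coincide on $B$, and hence end in the same
state. Choose $i$ with $\pi(i)\neq\pi'(i)$ and mark $W_i$ and
$W_{\ell+\pi(i)}$. The word for $\pi$ is shorted and the word for $\pi'$ is
not, a contradiction.
\qed\end{pf}

Theorem~\ref{T Upper} and Lemmas \ref{L Complement} and \ref{L Deterministic}
give the characterization.

\begin{thm}
For a hereditary restriction $C$, the following are equivalent.
\begin{itemize}
\item[(1)] $C$ has bounded tree-width.
\item[(2)] Every MSO-definable language agrees on $C$ with the language of an
automaton.
\item[(3)] $C$ is complementable.
\end{itemize}
For an arbitrary restriction, (1) implies (2), (2) implies (3), and
determinizability implies (1).
\end{thm}

Bounded tree-width does not imply determinizability, as bounded phases show
\cite{LMP07}. Since MSO satisfiability is decidable over the words of
tree-width at most $t$ \cite{MP11}, we obtain the following consequence.

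\begin{cor}
Let $C$ be an MSO-definable restriction that is determinizable, or hereditary
and complementable. Then emptiness and inclusion of automata on $C$ are
decidable, and complements on $C$ can be computed.
\end{cor}

\end{document}
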